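\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{note}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ped}{\mathcal{P}_{\epsilon,\delta}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\begin{document}

\title{Optimal $(\epsilon,\delta)$-LDP Mechanisms for Distribution Estimation and Unbiased Mean Estimation, and a Square-Root Law for the Privacy Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal locally differentially private (LDP) mechanisms are known for several basic tasks when $\delta=0$. The case of $\delta>0$ with more than two inputs was left open by Kairouz et al.\ (2016). Consider the mechanism that reveals its input with probability $\delta$ and otherwise runs the best pure mechanism. We prove that, under squared error, it is exactly optimal for unbiased estimation of frequencies and of the mean of unit vectors, and that it attains the asymptotic minimax constant for distribution estimation. This holds for every alphabet size, dimension, $\epsilon$ and $\delta$, and against interactive protocols. Other tasks can gain much more from $\delta$. Over all finite alphabets, the largest total variation distance from an $(\epsilon,\delta)$-LDP mechanism to the $(\epsilon,0)$-LDP polytope is $\frac12\sqrt{(1-e^{-\epsilon})\delta}$, up to an additive $\delta$. The order $\sqrt\delta$ persists for every target parameter in $[\epsilon,2\epsilon)$. Finally, for fixed generic distributions and $\epsilon$ small enough or large enough, we find exact maximizers of mutual information and of $f$-divergences with continuous $f''>0$. For divergences at large $\epsilon$, the maximizer is a new three-level mechanism.
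\end{abstract}

\section{Introduction}
Under local differential privacy (LDP)~\cite{KLNRS,DJW}, every user passes their datum through a noisy channel before anyone else sees it. The admissible channels form a polytope, and designing a mechanism means maximizing a convex utility over it. This is the main reason for studying its extreme points.

For $\delta=0$ the design problem is well understood. Kairouz \emph{et al.}~\cite{KOV} reduced it to a linear program over staircase mechanisms, and solved the program for mutual information and divergences at small and at large $\epsilon$. Subset selection~\cite{Wang,YB18} is optimal for distribution and frequency estimation~\cite{YB19,Pan}. PrivUnit~\cite{Bhowmick} is optimal for non-interactive unbiased mean estimation~\cite{AFT}. Ghazi \emph{et al.}~\cite{SPR} recently described the optimal mechanisms for binary testing at every $\epsilon$.

For $\delta>0$ the privacy constraint couples the outputs, and these arguments break down. Kairouz \emph{et al.} solved the case of two inputs and posed larger alphabets as an open question~\cite{KOV}. Elangovan and Jog~\cite{EJ} listed the extreme points of the $(0,\delta)$-LDP polytope for at most three outputs, and Rawat \emph{et al.}~\cite{RVKS} did so for at most three inputs. Both papers exhibit irregular extreme points on larger alphabets. Distribution estimation has been solved when each user sends one bit~\cite{NPL}, and revealing the input with probability $\delta$ was used in~\cite{PAJL} to bound the sample complexity of testing. There are also general reductions to pure LDP~\cite{BNS,Cheu,FMT}. They enlarge $\epsilon$, to $2\epsilon$ in the case of~\cite{FMT}, and so cannot identify an optimal mechanism.

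We address the optimization problem that motivates~\cite{EJ,RVKS} without listing extreme points. Instead, we find weighted sums of the privacy constraints that bound the utility on the whole polytope.

\subsection{Our Contributions}
(a) For all $k,\epsilon,\delta$ we determine the exact squared error of unbiased frequency estimation on $k$ symbols, and the asymptotic minimax squared error of distribution estimation with arbitrary estimators (Theorem~\ref{thm:freq}). (b) For all $d,\epsilon,\delta$ we determine the exact squared error of unbiased mean estimation on the unit sphere of $\R^d$ (Theorem~\ref{thm:mean}). In (a) and (b), interaction does not help, and it is optimal to spend $\delta$ on revealing the input. (c) We determine, up to an additive $\delta$, the largest distance over all finite alphabets from the $(\epsilon,\delta)$-LDP polytope to the $(\epsilon',0)$-LDP polytope, for $0<\epsilon\le\epsilon'\le2\epsilon$ (Theorem~\ref{thm:dist}). This gives a reduction to pure LDP that keeps $\epsilon$ unchanged. It also shows that the factor $2$ in~\cite{FMT} is necessary for an error of order $\delta$. (d) For fixed distributions of full support, we maximize mutual information and, under non-degeneracy conditions, $f$-divergences in the two regimes of $\epsilon$ treated in~\cite{KOV}, for every $\delta$ (Theorems~\ref{thm:mi} and~\ref{thm:test}). We do not solve these last two problems for intermediate $\epsilon$.

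\subsection{Notation}
We write $[k]=\{1,\dots,k\}$, $a_\pm=\max\{\pm a,0\}$, $\gamma=e^\epsilon$ and $\eta=e^{-\epsilon}$. The standard basis vectors are $e_i$, the all-ones vector is $\one$, and $\|\cdot\|$ is the Euclidean norm. Throughout, $k\ge2$, $\epsilon\ge0$ and $0\le\delta\le1$.

\section{Background}
A mechanism $T$ assigns an output distribution $T_x$ to each input $x$.

\begin{defn}[$(\epsilon,\delta)$-LDP]\label{def:ldp}
$T$ is $(\epsilon,\delta)$-LDP if $T_x(E)\le\gamma T_{x'}(E)+\delta$ for all inputs $x,x'$ and events $E$. It is \emph{pure} if this holds with $\delta=0$.
\end{defn}

With $k$ inputs and $m$ outputs, $T$ is a row-stochastic matrix, and these matrices form a polytope $\Ped$. In optimization problems $m$ is unrestricted. Let $\sum_v$ denote a sum over the non-zero columns $v\in\R_+^k$ of $T$. Then $T\in\Ped$ exactly when
\begin{equation}\label{eq:overlap}
\sum_v v=\one,\qquad \sum_v\min\{v_i,\gamma v_j\}\ge1-\delta\quad\text{for all }i\ne j.
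\end{equation}
The second condition can also be written as $\sum_v(v_i-\gamma v_j)_+\le\delta$. We call the pair $(i,j)$ \emph{tight} if equality holds.

\begin{defn}[Leaky Mechanism]
For a pure mechanism $W$, the \emph{leaky} mechanism $W^\delta$ outputs its input, marked as such, with probability $\delta$, and applies $W$ otherwise. It is $(\epsilon,\delta)$-LDP.
\end{defn}

A \emph{loss} is a concave, positively homogeneous function $L:\R_+^k\to\R_+$ with $L(e_i)=0$ for all $i$. It satisfies $L(v+v')\ge L(v)+L(v')$. Put $L(T)=\sum_vL(v)$, so that $L(W^\delta)=(1-\delta)L(W)$. Each sublinear utility of~\cite{KOV} is a constant minus $L(T)$ for some loss $L$. The next two lemmas adapt the staircase and duality arguments of~\cite{KOV} to \eqref{eq:overlap}. Both assume $\epsilon>0$.

\begin{defn}[Staircase]
A vector $v\in\R_+^k$ is a \emph{staircase} if its set of non-zero values is $\{1,\eta,\dots,\eta^r\}$ for some $r\ge0$. It is \emph{pure} if all its entries lie in $\{1,\eta\}$.
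\end{defn}

The staircases are indexed by finitely many patterns of exponents, which do not depend on $\epsilon$.

\begin{lem}[Decomposition Lemma]\label{lem:decomp}
Every $v\in\R_+^k$ is a positive combination $\sum_lc_lv^{(l)}$ of staircases such that $\min\{v_i,\gamma v_j\}=\sum_lc_l\min\{v^{(l)}_i,\gamma v^{(l)}_j\}$ for all $i\neq j$. If $v$ is a column of a pure mechanism, these staircases are pure.
\end{lem}
\begin{proof}
The hyperplanes $v_i=\gamma v_j$ cut $\R_+^k$ into polyhedral cones, and all the minima are linear on each cone. Write $v$ as a combination of extreme rays of its cone. For such a ray $w$, join $i$ and $j$ in its support when $w_i=\gamma w_j$. This graph is connected, since otherwise one component could be scaled slightly up or down without leaving the cone. Hence $w$ is a multiple of a staircase. Finally, if $\min\{v_i,\gamma v_j\}=v_i$, the stated identity forces the same equality for every $v^{(l)}$.
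\end{proof}

\begin{lem}[Certificate Lemma]\label{lem:cert}
Let $L$ be a loss, $\alpha\in\R^k$ and $\lambda_{ij}\ge0$. Suppose that
\begin{equation}\label{eq:G}
G(v)=L(v)+\alpha\cdot v-\sum_{i\ne j}\lambda_{ij}\min\{v_i,\gamma v_j\}
\end{equation}
is non-negative on staircases. Then $G\ge0$ on $\R_+^k$, and every $T\in\Ped$ satisfies
\[
L(T)\ge(1-\delta)\sum_{i\ne j}\lambda_{ij}-\alpha\cdot\one+\sum_vG(v),
\]
with equality if all pairs are tight. In particular, $T$ minimizes $L$ if all its pairs are tight and $G$ vanishes on its columns.
\end{lem}
\begin{proof}
Lemma~\ref{lem:decomp} gives $G(v)\ge\sum_lc_lG(v^{(l)})\ge0$. Sum \eqref{eq:G} over the columns and use \eqref{eq:overlap}.
\end{proof}

The lemma also holds for general output spaces, with densities in place of columns and integrals in place of sums.

\section{Optimal Mechanisms for Estimation}
A \emph{protocol} for $n$ users has finitely many rounds. In each round, a user determined by the earlier messages sends a message whose law depends on those messages and on the user's own input. Messages lie in standard Borel spaces, and public randomness counts as a message. The protocol is \emph{$(\epsilon,\delta)$-private} if the laws of the transcript $Y$ satisfy the inequality of Definition~\ref{def:ldp} whenever one input is changed. This includes all protocols in which each user applies one $(\epsilon,\delta)$-LDP mechanism. An estimator is \emph{unbiased} if its expectation equals its target for every dataset.

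\emph{Subset selection} with parameter $\omega$ outputs an $\omega$-subset $A\subseteq[k]$, with probability proportional to $\gamma$ if $x\in A$ and to $1$ otherwise.

\begin{thm}\label{thm:freq}
Let
\[
\theta_\omega=\frac{(\gamma-1)^2\,\omega(k-\omega)}{(k-1)(k+(\gamma-1)\omega)^2},\qquad U^*=\delta+(1-\delta)\max_{1\le\omega<k}\theta_\omega,
\]
and assume $(\epsilon,\delta)\ne(0,0)$. The following hold over all $(\epsilon,\delta)$-private protocols with inputs in $[k]$.
\begin{enumerate}
\item For every $n$, the least worst-case mean squared error of an unbiased estimator of $\frac1n\sum_ie_{x_i}$ is $\frac{k-1}{kn}\left(\frac1{U^*}-1\right)$.
\item If the inputs are i.i.d.\ from an unknown distribution $p$ and all estimators are allowed, then
\[
\lim_{n\to\infty}\;n\,\inf\,\sup_p\E\|\hat p-p\|^2=\frac{k-1}{kU^*}.
\]
\end{enumerate}
Both values are attained by leaky subset selection with a maximizing $\omega$.
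\end{thm}

For mean estimation, let $Z$ be the first coordinate of a uniform unit vector in $\R^d$. Let $a\in[0,1)$ be the unique solution of
\begin{equation}\label{eq:a}
\gamma\,\E(Z-a)_+=\E(a-Z)_+.
\end{equation}
\emph{PrivUnit} with threshold $a$ outputs a unit vector $u$, with density proportional to $\gamma$ if $u\cdot x>a$ and to $1$ otherwise.

\begin{thm}\label{thm:mean}
Let $d,n\ge1$, $(\epsilon,\delta)\ne(0,0)$ and $U^*=\delta+(1-\delta)a^2$. Over all $(\epsilon,\delta)$-private protocols whose inputs are unit vectors in $\R^d$, the least worst-case mean squared error of an unbiased estimator of $\frac1n\sum_ix_i$ is $\frac1n\left(\frac1{U^*}-1\right)$. It is attained by leaky PrivUnit with threshold $a$.
\end{thm}

Both theorems reduce to a bound for one user. Let $\Pi$ be the orthogonal projection of $\R^k$ onto $\one^\perp$, and identify $x\in[k]$ with the unit vector $\sqrt{k/(k-1)}\,\Pi e_x$. In either problem, let $X$ be a uniform input, let $Y\sim T_X$, and define
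\[
U(T)=\E\,\bigl\|\E[X\mid Y]\bigr\|^2.
\]

\begin{lem}\label{lem:simplex}
Every $(\epsilon,\delta)$-LDP mechanism on $[k]$ has $U(T)\le\delta+(1-\delta)\max_\omega\theta_\omega$. Leaky subset selection attains this bound.
\end{lem}
\begin{proof}
By continuity we may assume $\epsilon>0$. For the loss $L(v)=\|v\|_1-\|v\|^2/\|v\|_1$, we have
\begin{equation}\label{eq:U}
U(T)=\frac1{k-1}\sum_v\frac{\|\Pi v\|^2}{\|v\|_1}=1-\frac{L(T)}{k-1}.
\end{equation}
Subset selection has $U=\theta_\omega$, which gives the second claim.

Put $M(v)=\sum_{i\ne j}\min\{v_i,\gamma v_j\}$. Let $\kappa$ be the minimum of $L/M$ over staircases with at least two non-zero entries. Lemma~\ref{lem:cert}, with $\lambda_{ij}=\kappa$ and $\alpha=0$, gives $L\ge\kappa M$ on $\R_+^k$ and $L(T)\ge(1-\delta)k(k-1)\kappa$. A pure staircase with $\omega$ ones has $L/M=(1-\theta_\omega)/k$. It therefore suffices to show that a minimizing staircase is pure.

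Suppose it is not, and rescale it to a probability vector $w$. Let $s\ge2$ be the size of its support, and put
\[
t=w_j=\min_iw_i,\qquad N=|\{i:w_i>\gamma t\}|\ge1,\qquad Q=\|w\|^2,\qquad r=\frac{1-Q}{1+Q-2t}.
\]
The derivative of $L$ at $w$ in the direction $e_j$ is $1+Q-2t$. That of $M$ is $s-1+\gamma N$ if $t>0$, and $s+\gamma N$ if $t=0$. Since $w$ minimizes $L-\kappa M$ and $\kappa=(1-Q)/M(w)$,
\begin{equation}\label{eq:lower}
M(w)\ge r(s-1+\gamma N),\quad\text{strictly if }t=0.
\end{equation}
On the other hand, a minimum is at most any weighted average. So for all $\psi\in[0,1]^k$,
\begin{equation}\label{eq:upper}
M(w)\le(s-1)\sum_i(1-\psi_i)w_i+\gamma\sum_i\psi_i(1-w_i).
\end{equation}

\emph{Case 1: $N\ge2$.} Take $\psi_i=2(w_i-t)/(1+Q-2t)$, which is at most $1$ because $1+Q\ge2w_i$. Then
\[
\sum_i(1-\psi_i)w_i=r,\qquad\sum_i\psi_i(1-w_i)=\frac{2(1-Q-(k-1)t)}{1+Q-2t}\le2r.
\]
Hence $M(w)\le r(s-1+2\gamma)$, strictly if $t>0$. This contradicts \eqref{eq:lower}.

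\emph{Case 2: $N=1$.} Here $t>0$, since $t=0$ gives $N=s$. Thus one entry equals $h=\gamma^2t$, and the others equal $\gamma t$ or $t$, with both values occurring. Taking $\psi$ to be the indicator of the largest entry gives $M(w)\le(1-h)(s-1+\gamma)$. This contradicts \eqref{eq:lower} once we show $1-h<r$, that is, $Q(2-h)<h+2t(1-h)$.

Since $Q\le h^2+\gamma t(1-h)$, it is enough that $\gamma t(2-h)<h(1-h)+2t$. Dividing by $t$, this reads $\gamma-2<\gamma(\gamma-1)(1-h)$. It holds because $1-h\ge\gamma t=h/\gamma$ gives $1-h\ge1/(\gamma+1)$.
\end{proof}

On the sphere, we weight each privacy constraint according to the angle between its two inputs.

\begin{lem}\label{lem:sphere}
Every $(\epsilon,\delta)$-LDP mechanism on the unit sphere of $\R^d$ has $U(T)\le\delta+(1-\delta)a^2$. Leaky PrivUnit attains this bound.
\end{lem}
\begin{proof}
By \eqref{eq:a}, PrivUnit has $\E[X\mid u]=au$, which gives the second claim.

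For general $T$, write $\E[X\mid Y=y]=ru$, where $r\ge0$ and the unit vector $u$ depend on $y$. For inputs $x,x'$ put $z=u\cdot x$ and $z'=u\cdot x'$. Define
\[
h(x,y)=2rz-r^2-a^2,\qquad\lambda(x,x')=(a-x\cdot x')_+,\qquad D=\E(a-Z)_+>0.
\]
Then $\E h(X,Y)=U(T)-a^2$, and completing squares gives
\begin{equation}\label{eq:h}
h(x,y)\le2r(z-a),\qquad h(x,y)\le z^2-a^2.
\end{equation}
Let $\bar\lambda$ be the average of $\lambda(x,Rx')$ over orthogonal maps $R$ that fix $u$. It depends only on $z$ and $z'$. The average of $Rx'$ is $z'u$, so Jensen's inequality gives $\bar\lambda\ge(a-zz')_+$. With $0/0=0$, set
\[
\psi_{x,x'}(y)=\frac{h(x,y)_+\,(a-z')_+}{(1-a^2)\,\bar\lambda}.
\]
We claim that $\psi_{x,x'}\le1$. If the numerator is positive, then $z'<a<z\le1$. In that case $h\le z^2-a^2\le z(1-a^2)$ and $z(a-z')\le a-zz'$, which proves the claim. Privacy therefore gives
\begin{equation}\label{eq:testfn}
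\int\psi_{x,x'}\,dT_x\le\gamma\int\psi_{x,x'}\,dT_{x'}+\delta.
\end{equation}

Fix $y$. Since $\psi$ depends on the inputs only through $z$ and $z'$, we may replace $\lambda$ by $\bar\lambda$ when averaging $\lambda\psi$ over either input. For uniform inputs $X,X'$, \eqref{eq:a} and \eqref{eq:h} give
\begin{align*}
(1-a^2)\,\E_{X'}[\lambda(x,X')\psi_{x,X'}(y)]&=D\,h(x,y)_+,\\
\gamma(1-a^2)\,\E_X[\lambda(X,x')\psi_{X,x'}(y)]&\le2r\gamma\,\E(Z-a)_+\,(a-z')_+\le D\,h(x',y)_-.
\end{align*}
Multiply \eqref{eq:testfn} by $(1-a^2)\lambda(x,x')$ and average over independent uniform inputs. As $\E\lambda(X,X')=D$, we obtain
\[
\E h(X,Y)_+\le\E h(X,Y)_-+\delta(1-a^2).
\]
Hence $U(T)\le a^2+\delta(1-a^2)$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:freq} and~\ref{thm:mean}]
For the upper bounds, let every user apply the stated mechanism, and put $g(y)=\E[X\mid Y=y]$. By symmetry, $\E[g(Y)\mid X=x]=U^*x$ and $\E[\|g(Y)\|^2\mid X=x]=U^*$ for every $x$. Thus $g(Y)/U^*$ is unbiased, with second moment $1/U^*$. Averaging over the users gives all three upper bounds. The factor $(k-1)/k$ comes from rescaling the simplex.

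For the lower bounds we use two standard facts about independent inputs $X_1,\dots,X_n$. They remain independent given the transcript $Y$, because each message updates only the conditional law of its sender's input. Also, the channel from $X_i$ to $Y$ is $(\epsilon,\delta)$-LDP, by averaging over the other inputs.

Take uniform inputs and put $V_i=\E[X_i\mid Y]$. For $i\ne j$, conditional independence gives $\E[V_i\cdot V_j]=\E[X_i\cdot X_j]=0$. So $\E\|\sum_iV_i\|^2\le nU^*$ by Lemma~\ref{lem:simplex} or~\ref{lem:sphere}. If $\hat\mu$ is unbiased for $\bar X=\frac1n\sum_iX_i$ and has finite risk, then
\[
1=\E\Bigl[\hat\mu\cdot\sum_iX_i\Bigr]=\E\Bigl[\hat\mu\cdot\sum_iV_i\Bigr]\le\sqrt{nU^*\,\E\|\hat\mu\|^2}.
\]
Therefore $\E\|\hat\mu-\bar X\|^2=\E\|\hat\mu\|^2-\frac1n\ge\frac1n\left(\frac1{U^*}-1\right)$.

For part 2 of Theorem~\ref{thm:freq} we use Fisher information, as in~\cite{BCO}. Fix $\xi\in(0,1)$ and a smooth prior density on the simplex that is supported where $\min_xp_x\ge(1-\xi)/k$ and has finite Fisher information $J$. The van Trees inequality~\cite{GL} bounds the Bayes risk below by $(k-1)^2/(\E\operatorname{tr}I(p)+J)$, where $I(p)$ is the Fisher information matrix of $Y$ on $\one^\perp$.

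The score of $Y$ is $\sum_i\E[\Pi e_{X_i}/p_{X_i}\mid Y]$, and its terms are orthogonal as before. Let $v$ run over the columns of the channel from $X_i$ to $Y$. By \eqref{eq:U} and Lemma~\ref{lem:simplex}, the $i$-th term has second moment
\[
\sum_v\frac{\|\Pi v\|^2}{p\cdot v}\le\frac{k(k-1)U^*}{1-\xi}.
\]
So $\operatorname{tr}I(p)\le nk(k-1)U^*/(1-\xi)$ for every protocol. Let $n\to\infty$ and then $\xi\to0$.
\end{proof}

\begin{example}
For $k=3$, Theorem~\ref{thm:freq} has $U^*=\delta+(1-\delta)\bigl(\frac{\gamma-1}{\gamma+2}\bigr)^2$. At $\epsilon=0$ the optimum is the erasure channel, one of the extreme configurations listed in~\cite{RVKS}. For $d=3$, $Z$ is uniform on $[-1,1]$, and Theorem~\ref{thm:mean} has $U^*=\delta+(1-\delta)\tanh^2(\epsilon/4)$.
\end{example}

\section{Distance from the Pure Polytope}
A leaky mechanism is within total variation distance $\delta$ of a pure one. We now show that other points of $\Ped$ can be much farther away, and determine how far. Define
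\[
\Delta(\epsilon,\delta;\epsilon')=\sup_{k,m}\;\max_{T\in\Ped}\;\min_{W\in\mathcal P_{\epsilon',0}}\;\max_x\;\TV(T_x,W_x),
\]
where $T$ and $W$ are $k\times m$ matrices. Lemma~3.7 of~\cite{FMT}, with a fixed row of $T$ as reference distribution, gives $\Delta(\epsilon,\delta;2\epsilon)\le\delta$.

\begin{thm}\label{thm:dist}
For $0<\epsilon\le\epsilon'\le2\epsilon$,
\[
\max\{\delta,\sigma\}\le\Delta(\epsilon,\delta;\epsilon')\le\delta+\sigma,\qquad\text{where }\sigma=\frac{e^\epsilon-e^{\epsilon'-\epsilon}}2\sqrt{\frac{\delta}{e^{\epsilon'}(e^\epsilon-1)}}.
\]
In particular, $\sigma=\frac12\sqrt{(1-e^{-\epsilon})\delta}$ when $\epsilon'=\epsilon$.
\end{thm}

Put $\Gamma=e^{\epsilon'}$ and $\ell=\gamma-\Gamma/\gamma$. For a non-negative $k\times m$ matrix $V$, let
\[
\Lambda(V)=\min_{b\in\R_+^m}\max_x\max\Bigl\{\sum_y(V_{xy}-\Gamma b_y)_+,\ \sum_y(b_y-V_{xy})_+\Bigr\}.
\]

\begin{lem}\label{lem:dual}
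If $T$ is stochastic, then $\Lambda(T)=\min_{W\in\mathcal P_{\epsilon',0}}\max_x\TV(T_x,W_x)$. Moreover,
\[
\Lambda(V)=\max_{\mu,\nu}\sum_y\int_0^\infty\min\{\Phi_y(s),\Psi_y(s)\}\,ds,
\]
where $\mu,\nu$ are non-negative measures on $[k]$ whose masses sum to $1$, and
\[
\Phi_y(s)=\mu\{x:V_{xy}>s\},\qquad\Psi_y(s)=\Gamma^{-1}\nu\{x:\Gamma V_{xy}\le s\}.
\]
\end{lem}
\begin{proof}
Given $W$, take $b_y=\min_xW_{xy}$. Both sums in $\Lambda(T)$ are then at most $\TV(T_x,W_x)$.

Conversely, fix $b$. If $\sum_yb_y\le1\le\Gamma\sum_yb_y$, clip each row $T_x$ to the box $\prod_y[b_y,\Gamma b_y]$. Restore total mass $1$ inside the box, either by only raising entries or by only lowering them, and call the result $W_x$. Then $\TV(T_x,W_x)$ is bounded by the first or the second sum, respectively. If $\Gamma\sum_yb_y<1$, let all rows of $W$ equal one probability vector above $\Gamma b$. If $\sum_yb_y>1$, use one below $b$. The same bounds apply.

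For the second formula, linear programming duality lets us fix weights $\mu_x,\nu_x$ on the $2k$ sums before minimizing over $b$. Column $y$ contributes $\int_{\Gamma b_y}^\infty\Phi_y+\int_0^{\Gamma b_y}\Psi_y$. Since $\Phi_y$ decreases to zero and $\Psi_y$ is non-decreasing, the minimum over $b_y$ is $\int\min\{\Phi_y,\Psi_y\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
\emph{Upper bound.} As in earlier reductions~\cite{BNS,FMT}, we first truncate around a fixed row. Let $V_{xy}$ be $T_{xy}$ clipped to $[T_{1y}/\gamma,\gamma T_{1y}]$. By privacy, each row loses at most $\delta$ and gains at most $\delta$, so $\Lambda(T)\le\delta+\Lambda(V)$. We also have
\[
(V_{xy}-\Gamma V_{x'y})_+\le\frac{\gamma^2-\Gamma}{\gamma^2-\gamma}\,(V_{xy}-\gamma V_{x'y})_+\le\frac{\ell}{\gamma-1}\,(T_{xy}-\gamma T_{x'y})_+.
\]
The first inequality uses $V_{xy}\le\gamma^2V_{x'y}$. For the second, note that $V_{xy}>V_{x'y}$ forces $V_{xy}\le T_{xy}$ and $V_{x'y}\ge T_{x'y}$. The masses of $\mu$ and $\nu$ have product at most $1/4$, so
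\[
\sum_y\int\Phi_y\Psi_y=\frac1\Gamma\sum_{x,x'}\mu_x\nu_{x'}\sum_y(V_{xy}-\Gamma V_{x'y})_+\le\frac{\ell\delta}{4\Gamma(\gamma-1)}.
\]
The product $\Phi_y\Psi_y$ vanishes outside $[\Gamma T_{1y}/\gamma,\gamma T_{1y}]$, and these intervals have total length $\ell$. Since $\min\{\Phi_y,\Psi_y\}\le\sqrt{\Phi_y\Psi_y}$, Lemma~\ref{lem:dual} and the Cauchy--Schwarz inequality give $\Lambda(V)\le\sigma$.

\emph{Lower bound.} Let $T$ be the erasure channel, so that $T_{xx}=\delta$. Every $W\in\mathcal P_{\epsilon',0}$ has $\sum_xW_{xx}\le\Gamma\sum_xW_{1x}\le\Gamma$. Hence some row is at distance at least $\delta-\Gamma/k$, and $\Delta\ge\delta$.

Now assume $\sigma>\delta$. As $\ell\le\gamma-1$, this implies $\delta<(\gamma-1)/(4\Gamma)$. For $0\le t\le1/(1+\Gamma)$, let $\pi$ be the law of a vector $y$ with $k$ independent entries, equal to $\gamma$, $1$ and $1/\gamma$ with probabilities $t$, $1-(1+\Gamma)t$ and $\Gamma t$. Each entry has mean $c=1+t(\gamma-1)(1-\Gamma/\gamma)\in(0,1]$. Take these vectors as outputs and set $T_{xy}=\pi(y)y_x/c$. For $x\ne x'$,
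\[
\sum_y(T_{xy}-\gamma T_{x'y})_+=\frac{\Gamma t^2(\gamma-1)}c.
\]
At $t=1/(1+\Gamma)$ this is at least $(\gamma-1)/(4\Gamma)$, so some $t$ makes it equal to $\delta$. For that $t$ we have $T\in\Ped$.

Apply Lemma~\ref{lem:dual} with $\mu_x=\nu_x=1/(2k)$. Let $f_+$ and $f_-$ be the fractions of entries of $y$ equal to $\gamma$ and to $1/\gamma$. Integrating over $s\in\frac{\pi(y)}c[\Gamma/\gamma,\gamma)$ gives
\[
\Lambda(T)\ge\frac\ell{2c}\,\E_\pi\min\{f_+,f_-/\Gamma\}.
\]
As $k\to\infty$, the right side tends to $\ell t/(2c)=\sigma/\sqrt c\ge\sigma$.
\end{proof}

\begin{note}
The quantity $\max_x\TV(T_x,W_x)$ is the largest difference in expected payoff between $T$ and $W$, over all priors and all payoffs in $[0,1]$. By the minimax theorem, $\Delta(\epsilon,\delta;\epsilon)$ is therefore the supremum of what such a decision problem can gain from $\delta$. Leaky mechanisms gain at most $\delta$, whereas for fixed $\epsilon>0$ the gain can be of order $\sqrt\delta$. So no analogue of Lemmas~\ref{lem:simplex} and~\ref{lem:sphere} holds for all utilities.
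\end{note}

\begin{note}
Suppose each of $n$ users applies one adaptively chosen $(\epsilon,\delta)$-LDP mechanism on finite alphabets. Replacing the mechanisms one at a time gives a pure protocol with the same $\epsilon$. On every dataset, the law of the transcript changes by at most $n(\delta+\frac12\sqrt\delta)$ in total variation.
\end{note}

\section{Mutual Information and Hypothesis Testing}
We turn to the two utilities studied in~\cite{KOV}. Let $u_i=e_i+\eta(\one-e_i)$ and $\rho=(1-\delta)/(1+(k-1)\eta)$. \emph{Leaky randomized response} has the columns $\delta e_i$ and $\rho u_i$ for $i\in[k]$, and all its pairs are tight.

\begin{thm}\label{thm:mi}
Let $X$ have a distribution $p$ of full support on $[k]$, and let $I^*(\epsilon,\delta)$ be the maximum of $I(X;Y)$ over $\Ped$. There are $\epsilon_1>0$ and $\epsilon_2<\infty$, depending only on $p$, such that
\[
I^*(\epsilon,\delta)=\delta H(X)+(1-\delta)I^*(\epsilon,0)\quad\text{for all }\delta
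\]
whenever $\epsilon\le\epsilon_1$ or $\epsilon\ge\epsilon_2$. For $\epsilon\ge\epsilon_2$, leaky randomized response is optimal.
\end{thm}

For testing $p$ against $q$, the utility is $D_f(pT\|qT)=\sum_v(q\cdot v)f\bigl(\frac{p\cdot v}{q\cdot v}\bigr)$, with $f$ convex on $(0,\infty)$. The \emph{binary mechanism} $W$ reports whether $p_x\ge q_x$, truthfully with probability $\gamma/(\gamma+1)$. Let $r_-\le1\le r_+$ be the likelihood ratios of its two outputs. At large $\epsilon$ we need a new mechanism.

\begin{defn}[Two-Sided Randomized Response]
For $1<i<k$, let $u_i^<$ have entry $1$ at $i$, entries $\eta$ before $i$, and entries $\eta^2$ after $i$. Define $u_i^>$ with the two sides exchanged. Put $\tau=\min\{\frac\rho{1+\eta},\frac\delta{1-\eta}\}$. Start from leaky randomized response and, for each $1<i<k$, replace $\delta e_i$ and $\rho u_i$ by
\[
\tau u_i^<,\qquad\tau u_i^>,\qquad(\rho-(1+\eta)\tau)\,u_i,\qquad(\delta-(1-\eta)\tau)\,e_i.
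\]
\end{defn}

The result is stochastic because $u_i^<+u_i^>=(1+\eta)u_i+(1-\eta)e_i$. The two new columns contribute $(1-\eta)\tau$ to $\sum_v(v_i-\gamma v_j)_+$ for each $j\ne i$, and nothing for other pairs. So the mechanism lies in $\Ped$, and all its pairs are tight.

\begin{thm}\label{thm:test}
Let $p,q$ have full support on $[k]$, and put $r_x=p_x/q_x$.
\begin{enumerate}
\item If no $r_x$ lies in the open interval $(r_-,r_+)$, then for every $\delta$ the leaky binary mechanism maximizes every $f$-divergence over $\Ped$. The condition holds whenever $\epsilon\le\min_x|\ln r_x|$.
\item Suppose $r_1<\dots<r_k$ and $f''$ is continuous and positive. There is $\epsilon_2=\epsilon_2(p,q,f)$ such that two-sided randomized response maximizes $D_f$ over $\Ped$ for all $\epsilon\ge\epsilon_2$ and all $\delta$. If also $k\ge3$ and $0<\delta<1$, no leaky mechanism is optimal.
\end{enumerate}
\end{thm}

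At $\epsilon=0$, part 1 reduces to the contraction inequality of Cohen \emph{et al.}~\cite{Cohen}. Theorems~\ref{thm:test} and~\ref{thm:mi} are proved in Appendices~\ref{app:test} and~\ref{app:mi}.

\begin{example}
Take $k=3$ and $\delta$ small enough that $\tau=\delta/(1-\eta)$, and put $\rho'=\rho-(1+\eta)\tau$. The optimal mechanism in part 2 is
\[
\begin{bmatrix}
\delta&0&\rho&\eta\rho&\eta\rho'&\eta\tau&\eta^2\tau\\
0&0&\eta\rho&\eta\rho&\rho'&\tau&\tau\\
0&\delta&\eta\rho&\rho&\eta\rho'&\eta^2\tau&\eta\tau
\end{bmatrix}.
\]
It never reveals the middle input. That input spends its $\delta$ on the last two columns instead.
\end{example}

\begin{thebibliography}{99}
\bibitem{KLNRS} S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith, ``What can we learn privately?'' \emph{SIAM J. Comput.}, vol.~40, no.~3, 2011.
\bibitem{DJW} J.~C. Duchi, M.~I. Jordan, and M.~J. Wainwright, ``Minimax optimal procedures for locally private estimation,'' \emph{J. Amer. Statist. Assoc.}, vol.~113, 2018.
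\bibitem{KOV} P.~Kairouz, S.~Oh, and P.~Viswanath, ``Extremal mechanisms for local differential privacy,'' \emph{J. Mach. Learn. Res.}, vol.~17, 2016.
\bibitem{Wang} S.~Wang \emph{et al.}, ``Mutual information optimally local private discrete distribution estimation,'' arXiv:1607.08025, 2016.
\bibitem{YB18} M.~Ye and A.~Barg, ``Optimal schemes for discrete distribution estimation under locally differential privacy,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~8, 2018.
\bibitem{YB19} M.~Ye and A.~Barg, ``Optimal locally private estimation under $\ell_p$ loss for $1\le p\le2$,'' \emph{Electron. J. Statist.}, vol.~13, no.~2, 2019.
\bibitem{Pan} M.~Pan, ``Strict optimality of frequency and distribution estimation under local differential privacy,'' arXiv:2603.11523, 2026.
\bibitem{Bhowmick} A.~Bhowmick, J.~Duchi, J.~Freudiger, G.~Kapoor, and R.~Rogers, ``Protection against reconstruction and its applications in private federated learning,'' arXiv:1812.00984, 2018.
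\bibitem{AFT} H.~Asi, V.~Feldman, and K.~Talwar, ``Optimal algorithms for mean estimation under local differential privacy,'' in \emph{Proc. ICML}, 2022.
\bibitem{SPR} E.~Ghazi, J.~Nasser, F.~Calmon, and I.~Issa, ``Sort, partition, randomize: Optimal binary hypothesis testing under local differential privacy,'' arXiv:2606.07443, 2026.
\bibitem{EJ} K.~Elangovan and V.~Jog, ``On the extreme points of the $(0,\delta)$-differential privacy polytope,'' in \emph{Proc. IEEE ISIT}, 2024.
\bibitem{RVKS} S.~Rawat, M.~Vajha, G.~R. Kurri, and A.~Sarwate, ``Extreme points of the $(0,\delta)$-LDP polytope with small input size and arbitrary output sizes,'' arXiv:2606.09161, 2026.
\bibitem{NPL} S.-H. Nam, V.~Y.~F. Tan, and S.-H. Lee, ``Optimal private discrete distribution estimation with 1-bit communication,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~19, 2024.
\bibitem{PAJL} A.~Pensia, A.~R. Asadi, V.~Jog, and P.-L. Loh, ``Simple binary hypothesis testing under local differential privacy and communication constraints,'' arXiv:2301.03566, 2023.
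\bibitem{BNS} M.~Bun, J.~Nelson, and U.~Stemmer, ``Heavy hitters and the structure of local privacy,'' in \emph{Proc. ACM PODS}, 2018.
\bibitem{Cheu} A.~Cheu, A.~Smith, J.~Ullman, D.~Zeber, and M.~Zhilyaev, ``Distributed differential privacy via shuffling,'' in \emph{Proc. EUROCRYPT}, 2019.
\bibitem{FMT} V.~Feldman, A.~McMillan, and K.~Talwar, ``Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling,'' in \emph{Proc. IEEE FOCS}, 2021, arXiv:2012.12803.
\bibitem{BCO} L.~P. Barnes, W.-N. Chen, and A.~\"Ozg\"ur, ``Fisher information under local differential privacy,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~1, no.~3, 2020.
\bibitem{GL} R.~D. Gill and B.~Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol.~1, 1995.
\bibitem{Cohen} J.~E. Cohen, Y.~Iwasa, G.~Rautu, M.~B. Ruskai, E.~Seneta, and G.~Zbaganu, ``Relative entropy under mappings by stochastic matrices,'' \emph{Linear Algebra Appl.}, vol.~179, 1993.
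\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thm:test}}\label{app:test}
\subsection{Small $\epsilon$}
All likelihood ratios lie in a compact subinterval of $(0,\infty)$. On it, $f$ is an affine function plus a non-negative mixture of the functions $(r-\theta)_+$. So it suffices to treat $H_\theta(P\|Q)=\max_E\,(P(E)-\theta Q(E))$ for each $\theta>0$.

Let $A$ and $B$ be the masses of the positive and negative parts of $p-\theta q$. For an event $E$ we have $pT(E)-\theta\,qT(E)=As-Bt$, where $s$ and $t$ are the probabilities of $E$ under two mixtures of rows of $T$. Privacy gives $s\le\gamma t+\delta$ and $1-t\le\gamma(1-s)+\delta$, which is the testing region used in~\cite{KOV}. On it, $As-Bt$ is maximized at one of the points $(s,t)=(\delta,0)$, $(\frac{\gamma+\delta}{\gamma+1},\frac{1-\delta}{\gamma+1})$ and $(1,1-\delta)$. Hence
\[
H_\theta(pT\|qT)\le\delta H_\theta(p\|q)+(1-\delta)\max\Bigl\{0,\ \frac{\gamma A-B}{\gamma+1},\ A-B\Bigr\}.
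\]
We show that the maximum is at most $H_\theta(pW\|qW)$. The right side is then at most the value attained by $W^\delta$.

The first and third terms correspond to the empty event and the full event. For $\theta\in[r_-,r_+]$, the hypothesis makes $p-\theta q$ non-negative on $\{x:p_x\ge q_x\}$ and non-positive elsewhere. The middle term then corresponds to one output of $W$. In particular, $\gamma A-B=0$ at $\theta=r_+$, and $\gamma B-A=0$ at $\theta=r_-$. Now $A$ is non-increasing and $B$ is non-decreasing in $\theta$. So the middle term is at most $0$ for $\theta\ge r_+$, and at most $A-B$ for $\theta\le r_-$.

The last sentence of part 1 follows from $\eta\le r_-\le r_+\le\gamma$.

\subsection{Large $\epsilon$}
We have $D_f(pT\|qT)=D_f(p\|q)-L(T)$ for the loss
\[
L(v)=\sum_xv_xq_xf(r_x)-(q\cdot v)f\Bigl(\frac{p\cdot v}{q\cdot v}\Bigr).
\]
For small $z\ge0$ with $z_i=0$, Taylor expansion gives
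\begin{equation}\label{eq:taylor}
L(e_i+z)=\sum_{j\ne i}B_{ij}z_j-c_i\Bigl(\sum_{j\ne i}d_{ij}z_j\Bigr)^2+o(\|z\|^2),
\end{equation}
where
\[
B_{ij}=q_j\bigl[f(r_j)-f(r_i)-f'(r_i)(r_j-r_i)\bigr]>0,\qquad d_{ij}=q_j(r_j-r_i),\qquad c_i=\frac{f''(r_i)}{2q_i}>0.
\]
We apply Lemma~\ref{lem:cert} as $\eta\to0$, with
\begin{equation}\label{eq:lambda}
\alpha_i=\eta^2a_i,\qquad\lambda_{ij}=\eta B_{ij}-\eta^2\Bigl(\nu_{ij}+\sum_{l\ne j}B_{jl}\Bigr).
\end{equation}
The bounded numbers $a_i,\nu_{ij}$ are chosen below. For small $\eta$, all $\lambda_{ij}$ are positive. A staircase with two entries $v_i=v_j=1$ has $L(v)\ge L(e_i+e_j)>0$, so $G(v)>0$ for small $\eta$.

Now let $v$ be a staircase whose only entry equal to $1$ is $v_i$. Put $S=\{j:v_j=\eta\}$ and $K=\{l:v_l\le\eta^3\}$. Note that $S=\emptyset$ forces $v=e_i$. We have $\min\{v_i,\gamma v_j\}=\gamma v_j$ for all $j\ne i$. For $j\ne i$, the term $\min\{v_j,\gamma v_l\}$ equals $\eta$ if $j\in S$ and $l\notin K$, and is at most $\eta^2$ otherwise. Therefore
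\begin{equation}\label{eq:expand}
\sum_{j\ne l}\lambda_{jl}\min\{v_j,\gamma v_l\}=\sum_{j\ne i}B_{ij}v_j-\eta^2\Bigl(\sum_{j\in S}\nu_{ij}+\sum_{j\in S,\,l\in K}B_{jl}\Bigr)+O(C\eta^3),
\end{equation}
where $C$ bounds all $|B_{jl}|$ and $|\nu_{jl}|$. Together with \eqref{eq:taylor}, this gives
\begin{equation}\label{eq:limit}
\eta^{-2}G(v)=g_i(S)+\sum_{j\in S,\,l\in K}B_{jl}+o(1),\qquad g_i(S)=a_i+\sum_{j\in S}\nu_{ij}-c_i(\xi-\zeta)^2.
\end{equation}
Here $\xi=\sum_{j\in S,\,j<i}|d_{ij}|$ and $\zeta=\sum_{j\in S,\,j>i}d_{ij}$. Let $\bar\xi,\bar\zeta$ be their values at $S=[k]\setminus\{i\}$.

We can make $a_i+\sum_{j\in S}\nu_{ij}$ any affine function of $(\xi,\zeta)$. Choose it so that
\[
\frac{g_i(S)}{c_i}=\xi(\bar\xi-\xi)+\zeta(\bar\zeta-\zeta)+
\begin{cases}
2\xi\zeta&\text{if }\tau=\rho/(1+\eta),\\
2(\bar\xi-\xi)(\bar\zeta-\zeta)&\text{otherwise.}
\end{cases}
\]
The limit in \eqref{eq:limit} is then non-negative, and it vanishes on exactly $3k-2$ staircases:
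\begin{enumerate}
\item $e_i$ and $u_i$, for $i\in\{1,k\}$;
\item $u_i^<$ and $u_i^>$, for $1<i<k$;
\item $e_i$ in the first case or $u_i$ in the second, for $1<i<k$.
\end{enumerate}
Every column of two-sided randomized response is a multiple of one of these.

It remains to make $G$ vanish exactly on this list. Add a further affine function of $(\xi,\zeta)$ to each $g_i$, using only the non-trivial variable when $i\in\{1,k\}$. This introduces $3k-2$ coefficients, and the values of $\eta^{-2}G$ on the list are an affine function of them. By \eqref{eq:limit}, this function converges to a block-diagonal linear map as $\eta\to0$. That map is invertible, since three corners of a rectangle are affinely independent, as are the two ends of a segment. So for small $\eta$, a correction of size $o(1)$ makes $G=0$ on the list and keeps $G>0$ on all other staircases.

Lemma~\ref{lem:cert} now proves optimality. Only two certificates are used, so the threshold on $\epsilon$ does not depend on $\delta$.

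Finally, let $k\ge3$ and $0<\delta<1$, and suppose that the leaky version of a pure mechanism $W'$ is optimal. By Lemma~\ref{lem:cert}, $G$ vanishes on its columns. From $G(e_2)=0$ we are in the first case. By Lemma~\ref{lem:decomp}, each column of $W'$ is then a combination of the pure staircases on the list, which are $u_1$ and $u_k$. These two vectors do not span $\one$, a contradiction.\hfill$\Box$

\section{Proof of Theorem~\ref{thm:mi}}\label{app:mi}
We have $I(X;Y)=H(X)-L(T)$ for the loss $L(v)=\sum_xp_xv_x\ln\frac{p\cdot v}{p_xv_x}$. Let $L^*$ be the least loss of a pure mechanism. Leaky mechanisms attain $(1-\delta)L^*$, and we show that this is optimal.

\subsection{Small $\epsilon$}
By continuity we may assume $\epsilon>0$. By Lemma~\ref{lem:decomp}, $L^*$ is the minimum of $\sum_vc_vL(v)$ over $c\ge0$ with $\sum_vc_vv=\one$, where $v$ now runs over pure staircases. Duality gives $\beta\in\R^k$ such that $\beta\cdot\one=L^*$ and $\beta\cdot v\le L(v)$ on pure staircases.

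The loss is smooth near $\one$, with gradient $\beta^0_i=p_i\ln(1/p_i)>0$ at $\one$. So $L(v)=\beta^0\cdot v+O(\epsilon^2)$ on staircases of full support, and hence $(\beta-\beta^0)\cdot\one=O(\epsilon^2)$. The constraint at $v=u_i$ then gives $\beta_i-\beta_i^0\le O(\epsilon)$ for each $i$. Together these imply $\beta=\beta^0+O(\epsilon)$.

Take $\alpha=0$ and $\lambda_{ij}=\beta_ip_j/(1-p_i)$, which is positive for small $\epsilon$. Then $\sum_{i\ne j}\lambda_{ij}=L^*$ and
\[
G(v)=L(v)-\beta\cdot v+\sum_{i\ne j}\lambda_{ij}(v_i-\gamma v_j)_+.
\]
We check that $G\ge0$ on every staircase when $\epsilon$ is small.
\begin{enumerate}
\item For pure staircases this is the dual constraint, and $G(e_i)=0$.
\item For other staircases of full support, $L(v)-\beta\cdot v=O(\epsilon^2)$. The last sum is at least $(1-\eta)\min_{i\ne j}\lambda_{ij}$, which has order $\epsilon$.
\item If the support $A$ has $1<|A|<k$, then $G(v)$ tends to
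\[
\sum_{i\in A}p_i\Bigl[\ln\frac{p(A)}{p_i}-\frac{p(A)-p_i}{1-p_i}\ln\frac1{p_i}\Bigr],
\]
which is positive by strict concavity of the logarithm.
\end{enumerate}
Lemma~\ref{lem:cert} gives $L(T)\ge(1-\delta)L^*$.

\subsection{Large $\epsilon$}
Use \eqref{eq:lambda} with $a_i=0$, $\nu_{ij}=\epsilon\nu_i$ for bounded $\nu_i$, and
\[
B_{ij}=p_j\bigl(1+\epsilon+\ln(p_i/p_j)\bigr).
\]
For large $\epsilon$, the $\lambda_{ij}$ are positive and tend to zero. As before, $G>0$ on staircases with two entries equal to $1$.

Let $v$ be a staircase whose only entry equal to $1$ is $v_i$. Define $S$ and $K$ as in Appendix~\ref{app:test}, and put $S'=\{j:v_j=\eta^2\}$. Then
\[
L(v)=\sum_{j\ne i}p_jv_j\Bigl(1+\ln\frac{p_i}{p_jv_j}\Bigr)+O(\eta^2)=\sum_{j\ne i}B_{ij}v_j+\epsilon\eta^2p(S')+O(\eta^2).
\]
Equation \eqref{eq:expand}, with $C=O(\epsilon)$, gives
\[
\frac{G(v)}{\epsilon\eta^2}=\nu_i|S|+p(S')+|S|\,p(K)+o(1).
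\]
At $\nu=0$, this limit is positive unless $v=e_i$ or $v=u_i$. We have $G(e_i)=0$ exactly. The affine map $\nu\mapsto(G(u_i)/(\epsilon\eta^2))_i$ converges to $\nu\mapsto(k-1)\nu$, so some $\nu=o(1)$ makes $G(u_i)=0$ for all $i$. By Lemma~\ref{lem:cert}, leaky randomized response is optimal for every $\delta$, including $\delta=0$. This gives the stated formula.\hfill$\Box$

\end{document}
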